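# A House Monotone, Coherent, and Jointly Droop Proportional Voting Method Headed by the Instant Runoff Winner

Claude

*Autonomous unpublished manuscript*

**Abstract**

A method is described that turns ranked ballots, which may be truncated and may contain equal rankings, into a candidate list headed by the Instant Runoff winner. Ties in the count are broken by a fixed order. The method is house monotone and coherent, and it satisfies a strengthening of Droop proportionality. If g solid coalitions together hold more than K quotas, and each has a preferred candidate left unelected, then they are represented by at least K−g+1 distinct winners. No method can guarantee more. Hyman (2025) claimed the case g = 1 for complete strict rankings, but a five-candidate example shows that his procedure is not Droop proportional. We also prove that, with four or more candidates, no house monotone and Droop proportional method satisfies later-no-harm, even if it uses lotteries.

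## Section I: Introduction

Two paradoxes shaped the history of congressional apportionment. In the Alabama Paradox a state loses a seat because the house grows. In the New State Paradox a seat moves between two states because a third is admitted. Divisor methods avoid both (Balinski and Young 2001).

Ranked candidate elections raise the same issues. A method is *house monotone* if the winners of N seats remain winners when there are N+1 seats, so that its results form a single list. It is *coherent* if, when two electorates that rank disjoint sets of candidates are counted together, each set appears in the list in the order it would have had alone. The Single Transferable Vote (STV) has neither property. It does satisfy Droop proportionality and later-no-harm (Woodall 1994), and for one seat it is Instant Runoff Voting (IRV).

Hyman (2025) proposed top-down Phragmén as a house monotone, coherent, and Droop proportional method whose list begins with the IRV winner. His proportionality claim assumes complete strict rankings, and his coherence claim assumes that each electorate ranks all of its own candidates. The proportionality claim turns out to be false. In this paper we prove a stronger statement for a different method, which we call *refund Phragmén*.

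**Theorem 1.** Let ballots be possibly truncated rankings, with equal rankings allowed, and let ties in the count be broken by a fixed order of the candidates. Then refund Phragmén

1. is house monotone and coherent;
2. is jointly Droop proportional for every number of seats;
3. places the IRV winner first, and is Phragmén's sequential method on approval ballots;
4. satisfies proportional candidate sharing, independence of clones, and weak later-no-harm, in the forms stated in Claims 7–9;
5. can be counted with polynomially many arithmetic operations.

The closest earlier result is the PACT rule of Kaźmierowski et al. (2026). On the same ballots it is house monotone, Droop proportional, and computable in polynomial time, and it extends Phragmén's method. It does not always place the IRV winner first, and its Droop guarantee concerns one coalition at a time. The main additions in Theorem 1 are the joint guarantee, which prevents a shared winner from being charged in full to several coalitions, and the IRV winner at the head of the list.

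Two natural further strengthenings are impossible. One is full later-no-harm. The other is the robust proportionality of Micha and Kizilkaya (2026).

**Theorem 2.** Suppose there are at least four candidates and five voters, or any multiple of five, with complete strict rankings. No method for producing a list, deterministic or randomized, satisfies either of the following pairs:

(a) Droop proportionality and later-no-harm;

(b) robust proportionality and later-no-harm for first place.

Section II defines the proportionality criteria. Section III reviews earlier list methods and gives the counterexample. Section IV explains the idea of the new method, Section V defines it, and Section VI works an example. Sections VII and VIII prove Theorem 1 and a limited form of free rider resistance. Section IX proves Theorem 2, and Section X summarizes.

## Section II: Droop Proportionality

There are n ballots and m candidates. Each ballot ranks a nonempty set of candidates, possibly with equal rankings, and prefers them to those it leaves unranked. Every candidate is ranked on at least one ballot. An **approval ballot** ranks all of its candidates equally. The **Droop quota** for N seats is $Q_N=n/(N+1)$.

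A **solid coalition** (T, X) consists of a nonempty set T of ballots and a nonempty set X of candidates. Every ballot in T must rank all of X, and must rank no candidate outside X strictly above a member of X.

The **periphery** of the coalition consists of the candidates that some ballot in T ranks at least as high as some member of X. Without equal rankings, the periphery is X.

A set of N winners is **Droop proportional** if every solid coalition (T, X) with $|T|>KQ_N$, for an integer K, has either all of X elected or at least K winners in its periphery. For strict rankings this is the usual criterion (Woodall 1994). With equal rankings it is the Droop form of inclusion proportionality for solid coalitions (Aziz and Lee 2021).

A set of N winners is **jointly Droop proportional** if the following holds for all positive integers g and K. Let $(T_1,X_1),\dots,(T_g,X_g)$ be solid coalitions such that no $X_j$ is entirely elected and

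$$|T_1\cup\dots\cup T_g|>KQ_N.$$

Then the union of their peripheries contains at least K−g+1 winners. The case g = 1 is Droop proportionality.

The number K−g+1 cannot be raised for any g. Take n > g² ballots with n different first choices, and N = n−g seats. Some g ballots see their first choices lose. They form g solid coalitions with no winners, and together they hold more than g−1 quotas.

For complete strict rankings, a **defect** of a set T of ballots and a set X of candidates is a candidate outside X that some ballot in T ranks above some member of X. **Robust proportionality** (Micha and Kizilkaya 2026) requires that if $|T|>KQ_N$ and there are d defects, then at least min(|X|, K−d) members of X win. The case d = 0 is Droop proportionality.

A list satisfies one of these criteria if its first N candidates do so for every N.

Example 1 ballot set:

- 1: A₁>…>A₄>B>D₁>…>D₈>C
- 1: A₁>…>A₄>C>D₁>…>D₈>B
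- 2: D₁>…>D₈>A₁>…>A₄>B>C

With twelve seats, each ballot is worth 3.25 quotas. Suppose the A and D candidates win, so that the first half of the electorate gets four seats and the second half gets eight.

This outcome is robustly proportional, and hence Droop proportional. It is enough to check sets X of losers, because removing a winner from X adds at most one defect. For such a set, a single ballot has at least four defects, and any larger group has all twelve winners as defects.

The outcome is not jointly Droop proportional. The first two ballots hold more than six quotas, so five winners must come from A₁, …, A₄, B, C. Joint proportionality therefore follows from neither of the other criteria.

## Section III: Earlier House Monotone Methods

Bottom-up methods fill the list from the last place upward. Aziz et al. (2025) proved that, for strict rankings, repeatedly dropping the single loser of a Droop proportional election gives a Droop proportional list. Micha and Kizilkaya (2026) proved that bottom-up STV and bottom-up Phragmén are robustly proportional.

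Top-down methods fill the list from the first place downward. Solid Coalition Refinement (SCR) (Aziz et al. 2025) and PACT (Kaźmierowski et al. 2026) find each winner by passing to smaller and smaller sets of candidates. Both are Droop proportional with equal rankings allowed. PACT also handles constraints on the winning set, which we do not consider.

SCR is not jointly Droop proportional. On strict rankings it passes to the proper subset, containing an unelected candidate, that maximizes its number of solid ballots divided by one more than its number of winners. In Example 1, as long as an A or a D is unelected, the set of A candidates or the set of D candidates beats every set backed by one ballot. Among proper sets containing B or C, only the set of all candidates except C is backed by more than one ballot, and the same comparison applies inside that set. So SCR elects the A and D candidates first.

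The next example is Hyman's.

Example 2 ballot set: 60: A>D>C>B, 51: B>C>D>A, 45: C>A>D>B, 44: D>C>A>B.

The IRV winner is C. SCR and PACT both narrow the field to {A, C, D} and then place A first. Bottom-up STV and bottom-up Phragmén also place A first.

Top-down Phragmén (Hyman 2025, Section V) does begin with the IRV winner. To fill a later place, it groups ballots by their highest ranked remaining unelected candidate and by the set of previous winners they rank above that candidate. A group of v ballots carrying a total seat load s from those winners has priority v/(1+s). A candidate's priority is the largest priority among its groups. If the candidate of lowest priority has only one group, that candidate is excluded for the rest of this count. There is a further step for other cases, but it is never reached in the following example.

Example 3 ballot set: 34: A>D>C>B>E, 30: B>C>A>D>E, 17: C>A>D>B>E, 16: E>D>C>A>B, 15: D>C>A>B>E.

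- For first place, D, E, B, and A are excluded in turn, and C wins.
- For second place, A has priority at least 34 throughout. D, E, and B each have one group, with priorities 15, 16, and 30. They are excluded in turn, and A wins.
- For third place, the 34 ballots A>D carry a load of at most one seat, so D has priority at least 17. E, with one group of 16, is excluded. Now D has a group of 31 ballots with no load. B, with one group of 30, is excluded, and D wins.

The first three candidates are C, A, and D. But $Q_3=28$, and 30 ballots rank B first. Top-down Phragmén is therefore not Droop proportional, contrary to Claim 8 of Hyman (2025).

## Section IV: Phragmén's Method with Refunds

Phragmén's method for approval ballots can be described with money (Janson 2016; Peters and Skowron 2020). Every ballot has earned t units by time t, and a seat costs one unit. The next winner is the first candidate whose supporters can afford a seat, and they spend all they have. If the candidate's v supporters have already spent s, this happens at time (1+s)/v, the reciprocal of the candidate's priority. Salmi (2002) and Woodall (2003) adapted this to rankings by excluding the candidate of lowest priority, and Hyman repeats the exclusions for each place on the list. We do the same.

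At time $t=1/Q_N$, one quota of ballots has earned the cost of one seat. A list must serve all quotas, so we keep accounts for all t at once. A ballot that reaches the winner by transfer pays when t is small. It does not pay when t is large enough that its earlier choice is still in contention. Keeping accounts at every budget level, with fewer payers at higher levels, is the device on which PACT is built (Kaźmierowski et al. 2026).

In PACT, a candidate affordable at one level may be unaffordable at a higher one. We prevent this by having the winner's earlier supporters gradually refund the later ones out of new income. Every balance then remains nondecreasing in t. This lets us compare several coalitions at a single value of t, as joint proportionality requires. The comparison resembles the priceability arguments of Peters and Skowron (2020).

## Section V: The Refund Phragmén Method

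Each ballot i has a **balance** $b_i(t)$ for t ≥ 0. Initially $b_i(t)=t$. A set of ballots used as a subscript denotes a sum, so $b_G=\sum_{i\in G}b_i$.

Candidates not yet on the list are **hopeful**. Each round adds one candidate to the list as follows.

1. **Support.** At the start of the round, every hopeful candidate is **standing**. A ballot supports the standing candidates that it ranks highest. It supports no one if it ranks no standing candidate. The **price** of a candidate with supporters G is the largest t such that $b_G(t)\le1$, or ∞ if G is empty.

2. **Exclusions.** While more than one candidate is standing, exclude the one with the highest price, breaking ties by the fixed order, and recompute support and prices. The remaining candidate w takes the next place on the list. Let V be the set of ballots that rank w, and let p be the final price of w, so that $b_V(p)=1$.

3. **Deadlines.** For each ballot in V, consider the hopeful candidates that it strictly prefers to w. Its **deadline** is the price at which the last of them was excluded, or ∞ if there are none. For each deadline d, let G(d) be the set of ballots with deadline d, and let H(d) be the set of ballots in V with a larger deadline.

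4. **Pledges.** For σ in [p, ∞], define the **pledge** of a ballot i in V by

$$y_i(t)=\begin{cases}b_i(t)&t\le p,\\ b_i(p)&p\le t\le\sigma,\\ b_i(p)+b_i(t)-b_i(\sigma)&t\ge\sigma.\end{cases}$$

   Use the largest σ such that $y_{H(d)}(d)\ge1$ for every finite deadline d.

5. **Payments.** For each deadline d, write G = G(d) and H = H(d). Let τ be the smallest t with $y_G(t)+y_H(t)=1$, or ∞ if there is none. A ballot i in G pays

$$x_i(t)=\begin{cases}y_i(t)&t\le\tau,\\[4pt] \dfrac{y_i(\tau)}{y_G(\tau)}\,\max\{0,\,1-y_H(t)\}&t>\tau,\end{cases}$$

   where the fraction is read as 0 if $y_G(\tau)=0$. Ballots outside V pay nothing. Replace each $b_i$ by $b_i-x_i$.

In words, all ballots that rank w hand over what they have at time p, as in Phragmén's method. From time σ on, earlier supporters use their new income to refund later ones. The refunds start as late as they can while still meeting every deadline.

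## Section VI: A Refund Phragmén Example

Table 1 shows the count for Example 3. We name each group of ballots by its first choice.

Table 1: Exclusions, with the reciprocal of the price at exclusion

| Round | Excluded, in order | Elected |
|---|---|---|
| 1 | D (15), E (16), B (30), A (34) | C |
| 2 | D (15), E (16), B (30) | A |
| 3 | E (16), D (82/3) | B |
| 4 | E (16) | D |

In round 1 we have p = 1/112. The C, D, E, B, and A ballots have deadlines ∞, 1/15, 1/16, 1/30, and 1/34. The binding condition in step 4 is that the 17 C ballots cover the whole seat by time 1/15. This gives σ = 1/112 + 1/15 − 1/17.

The B ballots have deadline 1/30 in both of the first two rounds, so they pay nothing for t ≥ 1/30. In round 3, B therefore still has price 1/30. The other 82 ballots have total balance 82t−2 for t ≥ 1/30. Even with all of their support, D has the higher price 3/82 and is excluded.

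The list is C>A>B>D>E.

## Section VII: House Monotonicity, Coherence, and Joint Droop Proportionality

**Claim 1: The accounts.** Every round is well defined. Balances remain continuous, piecewise linear, nondecreasing, and unbounded, with $0\le b_i(t)\le t$. In each round:

(i) successive exclusion prices are nonincreasing, and all are at least p;

(ii) payments are nonnegative, and their total is at most 1 for every t and exactly 1 for t ≥ p;

(iii) a ballot with deadline d pays nothing at any t ≥ d;

(iv) whenever $y_V(t)\le1$, every ballot in V pays exactly its pledge.

**Proof:** Suppose the balances have the stated properties at the start of the round. Then a candidate with at least one supporter has a finite price, and the supporters' total balance at that price is 1. An exclusion never removes a supporter from a standing candidate, so no price rises during a round. This proves (i). The final price p is finite because some ballot ranks w.

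Let d be a finite deadline, and consider the moment just before the first exclusion at price d. By (i), the candidates already excluded are exactly those excluded at prices above d. So the supporters of w at that moment are exactly H(d). The price of w is then at most d, and hence $b_{H(d)}(d)\ge1$.

Thus σ = p, for which $y_i=b_i$, meets the conditions of step 4. As a function of σ, the quantity $y_{H(d)}(d)$ is continuous, nonincreasing, and constant for σ ≥ d. So a largest σ exists in [p, ∞].

Both $y_i$ and $b_i-y_i$ are nonnegative and nondecreasing. The payment $x_i$ is continuous, piecewise linear, and nonnegative. It equals $y_i$ up to τ and is nonincreasing afterward. Hence $y_i-x_i$ is nonnegative and nondecreasing, and so is the new balance $(b_i-y_i)+(y_i-x_i)$.

By step 5, the ballots in G together pay

$$x_G(t)=\min\{1,\,y_G(t)+y_H(t)\}-\min\{1,\,y_H(t)\}.$$

For t ≥ d we have $y_H(t)\ge1$, which gives (iii). The sum over all deadlines telescopes to $\min\{1,y_V(t)\}$. Since $y_V(p)=1$, this gives (ii). Since $x_i\le y_i$, it also gives (iv). Finally, no ballot pays more than 1 in a round, so balances stay unbounded. ∎

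**Claim 2: House monotonicity and coherence.** The method is house monotone. If two ballot sets rank disjoint sets of candidates, then the combined list, restricted to either set of candidates, is the list obtained from that ballot set alone. The ballots need not rank all candidates of their own set.

**Proof:** The procedure never refers to the number of seats, and the N winners are the first N candidates on the list. This is house monotonicity.

For coherence, suppose that at the start of a combined round each part has the hopeful candidates and balances that it has at some point in its separate count. The supporters and price of a candidate depend only on which candidates of its own part are standing. Every excluded candidate is first in line for exclusion among all standing candidates, and therefore among those of its own part.

So the part containing the winner w goes through exactly its next separate round, with the same exclusion prices. The set V, the price p, and the deadlines are the same as in that round, and so are the payments. The other part pays nothing and keeps all of its hopeful candidates. The claim follows by induction. ∎

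**Claim 3: Joint Droop proportionality.** For every N, the set W of the first N candidates is jointly Droop proportional.

**Proof:** Let $(T_1,X_1),\dots,(T_g,X_g)$ be solid coalitions with no $X_j$ contained in W. We may assume that the $T_j$ are disjoint. Indeed, keeping each ballot in just one coalition and discarding empty coalitions preserves the union of the ballots, and does not increase g or enlarge any periphery. Let T be the union of the $T_j$, let U be the union of the peripheries, and put $t=(N+1)/n$.

Each $X_j$ has a hopeful member in each of rounds 1, …, N+1. In such a round, define the *closing price* of $X_j$ as the price of its last standing member at the moment that member is excluded or elected. At that moment every ballot in $T_j$ supports this member, because the coalition is solid.

In at least one of these rounds, the winner's final price is at least t. Otherwise, let t′ < t be the largest of the N+1 final prices. By Claim 1(ii), the payments at t′ in these rounds total N+1. But the ballots started with only nt′ < N+1, and balances are nonnegative.

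In that round every closing price is at least t, by Claim 1(i). So for each j there is a first round $r_j\le N+1$ in which the closing price of $X_j$ is at least t.

Consider a round before $r_j$ whose winner w is not in U. A ballot in $T_j$ that does not rank w pays nothing. A ballot in $T_j$ that ranks w strictly prefers every member of $X_j$ to w. Its deadline is then at most the closing price of $X_j$, which is less than t, so it pays nothing at t by Claim 1(iii). Thus, before round $r_j$, the ballots in $T_j$ pay at t only for members of W∩U.

In round $r_j$, a candidate supported by all of $T_j$ has price at least t. Balances are nonnegative and nondecreasing, so $b_{T_j}(t)\le1$ at the start of that round.

Let $P_j$ be the total that $T_j$ pays at t for members of W∩U. The last two paragraphs show that

$$|T_j|\,t\le1+P_j.$$

The $T_j$ are disjoint, and each winner receives at most 1 at t, so $\sum_jP_j\le|W\cap U|$. Summing over j gives

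$$\frac{|T|}{Q_N}\le g+|W\cap U|.$$

If $|T|>KQ_N$, then |W∩U| > K−g, as required. ∎

**Claim 4: IRV and Phragmén.** The first candidate is the IRV winner. On approval ballots, the list is that of Phragmén's sequential method.

With equal rankings, IRV here means Approval-IRV (Delemazure and Peters 2024), in which a ballot gives a full vote to each of its highest ranked remaining candidates.

**Proof:** In round 1, a candidate with v supporters has price 1/v. So the candidate with the fewest votes is excluded at every step.

On approval ballots, exclusions do not change support, so the winner has the lowest price. Suppose that each balance has the form $\max\{0,t-\lambda_i\}$, and that every load $\lambda_i$ is at most every hopeful candidate's price. This holds initially. A candidate whose v supporters have total load s then has price (1+s)/v, as in Phragmén's method.

All deadlines are ∞, so σ = ∞. By Claim 1(iv), each ballot in V gets the new balance $\max\{0,t-p\}$, which is Phragmén's update. The remaining prices were at least p and cannot fall when balances decrease. So the supposition holds in the next round. ∎

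**Claim 5: Almost solid coalitions.** Suppose rankings are complete and strict, $|T|>KQ_N$, and T and X have d defects. Then the first N places contain all of X or at least $K-d-2^d+1$ members of X. For d = 1 this bound is K−2. No Droop proportional list method headed by the IRV winner can replace it by K−1.

**Proof:** Group the ballots of T by the set of candidates in their shortest initial segment containing X. This gives at most $2^d$ solid coalitions. Each of their candidate sets consists of X and some defects. If X is not entirely elected, Claim 3 gives at least $K-2^d+1$ winners among X and the d defects.

Now take three seats in Example 2, so that the quota is 50. Droop proportionality requires A and B. The 104 ballots beginning A>D or D have the single defect A for X = {D}. A bound of K−1 would require D as well, leaving no place for the IRV winner C. ∎

**Claim 6: Length of the count.** The count takes a number of arithmetic operations and comparisons that is polynomial in n and m.

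**Proof:** Store all balances on a common set of breakpoints. A round has at most m distinct deadlines, and it adds as breakpoints only p, σ, and one τ for each deadline. So there are O(m²) breakpoints in all.

Each price and each τ is found by scanning one piecewise linear function. In step 4, a deadline d with $b_{H(d)}(p)=1$ imposes no condition. Any other finite deadline imposes

$$b_{H(d)}(\sigma)\le b_{H(d)}(d)+b_{H(d)}(p)-1,$$

whose largest solution is found by one more scan. There are m rounds, each with O(m²) scans. ∎

## Section VIII: Candidate Sharing, Clones, and Free Riders

Claims 7 and 9 are properties formulated by Hyman (2025). Claim 8 is a list form of Tideman's (1987) independence of clones. It makes no assertion about later places, since proportionality can require electing several clones.

**Claim 7: Proportional candidate sharing.** If a new candidate A is placed alone at the top of every ballot, the new list is A followed by the old list.

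**Proof:** In round 1 only A has supporters, so A wins with p = 1/n and all deadlines infinite. By Claim 1(iv), every balance becomes $\max\{0,t-1/n\}$. This is the initial balance delayed by 1/n.

Delaying all balances by the same amount adds that amount to every price, deadline, σ, and τ, and delays the payments equally. So the remaining rounds repeat the original count. ∎

**Claim 8: Independence of clones.** Replace the candidate c in place M by a nonempty set of clones. Suppose that the clones are ranked on exactly the ballots that ranked c, and that each compares with every non-clone as c did, both on the ballots and in the tie-breaking order. Then the first M−1 places are unchanged, and a clone takes place M.

**Proof:** Compare corresponding rounds, up to round M, that start with equal balances. Regard c as standing while any clone stands. When the standing sets correspond in this way, every non-clone has the same supporters in both counts. The supporters of a standing clone are among those of c, and they are exactly those of c when only one clone stands. So a clone's price is at least that of c, with equality for the last clone.

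If a non-clone is excluded in the new count, it is ahead of every standing clone in line for exclusion. It is therefore ahead of c whenever c stands, and it is the next exclusion of the old count, at the same price. If the last clone is excluded, then c is the next exclusion of the old count, again at the same price. Excluding any other clone leaves the correspondence intact. Hence the winners correspond.

If the winner is not a clone, each ballot strictly prefers either all of the clones or none of them to the winner. So the deadlines agree, the payments agree, and the next round starts with equal balances. ∎

**Claim 9: Weak later-no-harm.** Suppose a ballot ranks all of the first M candidates on the list and is altered only strictly below all of them. Then the first M places do not change.

**Proof:** In each of the first M rounds of the original count, the winner stands throughout. So the ballot only supports candidates that it ranks at least as high as that winner, and its deadline depends only on such candidates. By induction, every exclusion and payment in these rounds is the same after the alteration. ∎

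Claims 2–4 and 6–9 prove Theorem 1.

A free rider demotes a popular candidate in order to avoid paying for that candidate's seat. The late start of the refunds protects against this when the free riders are few compared with the support of the other candidates.

**Claim 10: Free rider resistance.** In the setting of Claim 7, let f voters, with 0 < f < n/2, move A anywhere else in their rankings while still ranking A. Suppose that every finite price in the first M rounds of the count without A is less than 1/f − 1/(n−f). Then the first M+1 places are the same as if no one had moved A.

**Proof:** Put $t^*=1/n+1/f-1/(n-f)$. In round 1, A has at least n−f supporters and every other candidate has at most f. So A wins with p = 1/n. Every finite deadline d is at least 1/f, and H(d) contains the n−f sincere ballots.

The choice σ = t* gives

$$y_{H(d)}(d)\ge(n-f)(1/n+d-t^*)\ge1.$$

So the σ used in step 4 is at least t*. By Claim 1(iv), the balances after round 1 agree with those of the sincere count on [0, t*].

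By the proof of Claim 7, every finite price in the next M rounds of the sincere count is below t*. Since balances are nondecreasing, such prices are determined by the balances on [0, t*]. Infinite prices depend only on support. So the next round has the same exclusions, winner, and deadlines in both counts.

Step 4 tests balances only up to the finite deadlines, so σ is also the same. Given these data, a payment at t depends only on balances on [0, t]. The balances therefore continue to agree on [0, t*], and induction completes the proof. ∎

Hyman's test case is 25: A>B>C, 24: B>A>C, 51: A>C>B. Here f = 24, M = 1, and 1/49 < 1/24 − 1/76. The first two places go to A and C, so the free riders gain nothing.

## Section IX: The Limits of Later-No-Harm

In this section rankings are complete and strict, and a method may choose its list by lottery. A proportionality criterion must hold for every list that has positive probability.

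**Later-no-harm** requires that reordering the candidates below X on a ballot never lowers the probability that X is among the first N, for any N. A reordering can be undone, so this probability cannot change at all. **Later-no-harm for first place** is the case N = 1, which IRV satisfies.

Suppose a method satisfies pair (a) or pair (b) of Theorem 2. In either case it is Droop proportional and satisfies later-no-harm for first place.

We use candidates A, B, C, and D and five ballots. Two identical ballots rank A first, and one ballot each ranks B, C, and D first. We name the ballots by their first choices. The quotas are $Q_1=5/2$, $Q_2=5/3$, and $Q_3=5/4$. The letters X, Y, Z stand for B, C, D in any order.

**Claim 11:** On the ballot set 2: A>X>Y>Z, 1: X>Y>Z>A, 1: Y>Z>X>A, 1: Z>Y>X>A, candidate Y is first with certainty.

**Proof:** Three ballots are solid for {X, Y, Z}, so one of these candidates is first. Two ballots are solid for {A} and two for {Y, Z}. So the first two places go to A and one of Y and Z, and X is not first. It remains to show that X and Y are both among the first three, for then Z is not.

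Under (a), reorder the X ballot to X>A>Y>Z. Three ballots, more than $2Q_3$, are now solid for {A, X}, so X is among the first three. The change was made below X, so the same held originally. For Y, start again and reorder the X ballot to X>Y>A>Z and the Y ballot to Y>A>X>Z. Four ballots, more than $3Q_3$, are now solid for {A, X, Y}. Both changes were made below Y, so Y was originally among the first three.

Under (b), the A and X ballots exceed two quotas and have one defect for {X}. The A, X, and Y ballots exceed three quotas and have two defects for {Y}. Robust proportionality requires both candidates. ∎

**Claim 12:** Suppose the X and Z ballots rank Y second, and the A ballots rank Y second or third. Then Y is first with certainty.

**Proof:** Suppose the A ballots rank Y third. After exchanging the names X and Z if necessary, the ballot set differs from that of Claim 11 only below Y. So Y is first.

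In particular, this holds when the Y ballot begins Y>A, and there A has no chance of being first. Now reorder the A ballots to begin A>Y. The change is made below A, so A still has no chance. Three ballots are solid for {A, Y}, so Y is first. Every remaining case differs from this one only below Y. ∎

**Claim 13:** No candidate can be first on the ballot set 2: A>B>C>D, 1: B>C>D>A, 1: C>D>B>A, 1: D>B>C>A.

**Proof:** Three ballots are solid for {B, C, D}, so only these candidates need to be considered.

- Reorder the C ballot to C>B>D>A. This does not change the probability that C is first. By Claim 12, B is now first with certainty, so that probability is zero.
- Instead reorder the D ballot to D>C>B>A. This does not change the probability that D is first. Now C is first with certainty, so that probability is zero.
- Instead reorder the B ballot to B>D>C>A and the A ballots to A>B>D>C. This does not change the probability that B is first. Now D is first with certainty, so that probability is zero. ∎

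This contradiction proves Theorem 2 for four candidates and five voters. For more candidates, append them in a fixed order to the end of every ballot. For a multiple of five voters, copy every ballot equally often. Neither change affects the argument.

## Section X: Summary

Refund Phragmén produces a house monotone, coherent, and jointly Droop proportional list headed by the IRV winner, from ballots that may be truncated and may contain equal rankings. With four or more candidates, its weak later-no-harm cannot be raised to full later-no-harm, nor can its proportionality be made robust while the IRV winner stays first. Table 2 compares it with other house monotone methods. A dash marks a question that is not decided here.

Table 2: Properties of House Monotone Ranked Candidate Voting Methods

| | **Droop Proportionality** | **Joint Droop Proportionality** | **Equal Rankings Covered** | **IRV Winner First** |
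|---|---|---|---|---|
| **Refund Phragmén** | Yes | Yes | Yes | Yes |
| **PACT** | Yes | – | Yes | No |
| **SCR** | Yes | No | Yes | No |
| **Bottom-up Phragmén** | Yes | – | No | No |
| **Top-down Phragmén** | No | No | No | Yes |

## References

Aziz, H., Lederer, P., Peters, D., Peters, J., and Ritossa, A. (2025). Committee Monotonicity and Proportional Representation for Ranked Preferences. arXiv:2406.19689.

Aziz, H., and Lee, B. E. (2021). Proportionally Representative Participatory Budgeting with Ordinal Preferences. *Proceedings of the AAAI Conference on Artificial Intelligence*.

Balinski, M., and Young, H. P. (2001). *Fair Representation*, second edition. Brookings Institution Press.

Delemazure, T., and Peters, D. (2024). Generalizing Instant Runoff Voting to Allow Indifferences. arXiv:2404.11407.

Hyman, R. (2025). A House Monotone, Coherent, and Droop Proportional Ranked Candidate Voting Method. arXiv:2506.12318.

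Janson, S. (2016). Phragmén's and Thiele's Election Methods. arXiv:1611.08826.

Kaźmierowski, S., Kwacz, G., Papasotiropoulos, G., and Skowron, P. (2026). A Polynomial-Time Proportional and Committee-Monotone Rule for Ranked Ballots with Ties and General Constraints. arXiv:2612.41297.

Micha, E., and Kizilkaya, F. E. (2026). Proportional Representation for Almost-Solid Coalitions and the Proportional Veto Core for Rankings. arXiv:2611.25677.

Peters, D., and Skowron, P. (2020). Proportionality and the Limits of Welfarism. *Proceedings of the ACM Conference on Economics and Computation*.

Salmi, O. (2002). A ranked-ballot adaptation of Phragmén's method, as described in Hyman (2025), Section IV.

Tideman, T. N. (1987). Independence of Clones as a Criterion for Voting Rules. *Social Choice and Welfare* 4, 185–206.

Woodall, D. R. (1994). Properties of Preferential Election Rules. *Voting matters* 3.

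Woodall, D. R. (2003). QPQ, a Quota-Preferential STV-like Election Rule. *Voting matters* 17.
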